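# Short proofs of global convergence and constraint identification for trust region algorithms with inexact projections on convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** New proofs are given for the main theorems of Conn, Gould, Sartenaer and Toint on trust region algorithms for convex feasible sets. The setting is a continuously differentiable objective with a compact feasible level set, uniformly equivalent norms, and gradient errors of the order of the radius. Let $\beta_k$ be the running bound on the model curvature. If $\sum 1/\beta_k$ diverges, the model criticality measure has limit inferior zero. If the product of $\beta_k$ and the objective decrease tends to zero, the measure tends to zero along successful iterations. The latter condition also gives finite identification of the active constraints, under the original hypotheses on the Cauchy point, linear independence, nondegeneracy and asymptotically exact gradients. The last two results come from a single lemma and do not require the divergence condition.

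**Keywords:** Trust region methods, convex constraints, global convergence, active constraints.

## 1 Introduction

Trust region methods converge even when the curvature of their models is unbounded, provided it grows slowly enough. Powell [9] showed this for unconstrained problems, and the theory was extended to simple bounds in [6] and to convex sets in [13]. Finite identification of the active constraints was studied in [1], [2] and [6]. Conn, Gould, Sartenaer and Toint [5] combined these developments in a framework that permits general norms, approximate gradients and inexact projections (see also [7, Chapter 12]). Their main results are two global convergence theorems and an identification theorem, numbered 14, 17 and 35 in [5].

Their proofs rest on some twenty auxiliary results. The first theorem depends on a counting lemma of Powell, and the second is deduced from the first. The third goes through an analysis of the connected sets of limit points, the choice of a maximal active set, and the continuity of projections onto tangent cones. The first two steps remain the usual ones: Powell's counting argument is used in the recent papers [8] and [10], and [10] also obtains the limit from the limit inferior.

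This paper proves all three theorems from five short lemmas. The simplifications are as follows.

- Powell's lemma is replaced by one telescoping inequality.
- The second and third theorems follow from the same observation. If infinitely many successful iterations are far from critical, they form finite runs. We examine the iteration *just before a run* and reach a contradiction. Neither proof uses the first theorem.
- The model decrease is estimated at an arbitrary scale. Together with the previous point, this removes the need for connected sets of limit points, maximal active sets, projections and perturbation theory.

No hypothesis is added, and two are relaxed. The gradient need not be Lipschitz continuous, and the divergence of $\sum 1/\beta_k$ is needed only for the first theorem.

Section 2 recalls the algorithms. Section 3 proves global convergence and Section 4 proves identification. Section 5 discusses the assumptions and the origin of the arguments. Assumptions carry the same numbers as in [5].

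## 2 The problem and the class of algorithms

### 2.1 The problem

Let $X\subseteq\mathbf R^n$ be non-empty, closed and convex, and let $f:\mathbf R^n\to\mathbf R$. We consider

$$\min_{x\in X} f(x). \tag{2.1}$$

Given $x_0\in X$, put $\mathcal L=\{x\in X\mid f(x)\le f(x_0)\}$.

**AS.1** $\mathcal L$ is compact.

**AS.2** $f$ is continuously differentiable on an open set containing $\mathcal L$.

A point $x\in X$ is *critical* if $\langle\nabla f(x),y-x\rangle\ge0$ for all $y\in X$.

### 2.2 Norms and models

Iteration $k$ uses an iterate $x_k\in X$, a radius $\Delta_k>0$, a norm $\|\cdot\|_{(k)}$ and a differentiable model $m_k$.

**AS.3** There is a $\sigma\ge1$ such that $\sigma^{-1}\|v\|_2\le\|v\|_{(k)}\le\sigma\|v\|_2$ for all $k$ and $v$.

With $g_k=\nabla m_k(x_k)$ and $e_k=g_k-\nabla f(x_k)$, the model must satisfy

$$m_k(x_k)=f(x_k),\qquad \|e_k\|_2\le\kappa\Delta_k \tag{2.2}$$

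for a fixed $\kappa\ge0$. In [5] the error is measured in a norm $\|\cdot\|_{[k]}$ satisfying $|\langle u,v\rangle|\le\|u\|_{(k)}\|v\|_{[k]}$. Taking $u=v=e_k$ gives $\|e_k\|_2\le\sigma\|e_k\|_{[k]}$, so the conditions imposed there on $e_k$ imply those imposed here.

Criticality for the model is measured by

$$\alpha_k(t)=\max\{\langle g_k,x_k-y\rangle\mid y\in X,\ \|y-x_k\|_{(k)}\le t\},\qquad \alpha_k=\alpha_k(1). \tag{2.3}$$

Since $X$ is convex, a maximizer for the radius $r$ can be moved towards $x_k$ without leaving $X$. Hence

$$\alpha_k(t)\ge\min[1,t/r]\,\alpha_k(r)\qquad(t,r>0). \tag{2.4}$$

### 2.3 The algorithm

Fix constants $0<\mu_1<\mu_2<1$, $\ \mu_3,\mu_4,\nu_4\in(0,1]$, $\ 0<\nu_3<\nu_2\le\nu_1$, $\ 0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$.

**Algorithm 1** [5]. Starting from $x_0$ and $\Delta_0>0$, repeat the following for $k=0,1,\dots$

**Step 1: model.** Choose $m_k$ satisfying (2.2). Stop if $\alpha_k=0$.

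**Step 2: Generalized Cauchy Point.** Find $t_k>0$ and $x_k^C=x_k+s_k^C$ such that

$$x_k^C\in X,\qquad \|s_k^C\|_{(k)}\le\min[t_k,\nu_2\Delta_k], \tag{2.5}$$

$$-\langle g_k,s_k^C\rangle\ge\mu_3\alpha_k(t_k), \tag{2.6}$$

$$m_k(x_k^C)\le m_k(x_k)+\mu_1\langle g_k,s_k^C\rangle, \tag{2.7}$$

and such that at least one of the following holds:

$$t_k\ge\min[\nu_3\Delta_k,\nu_4], \tag{2.8}$$

$$m_k(x_k^C)\ge m_k(x_k)+\mu_2\langle g_k,s_k^C\rangle. \tag{2.9}$$

**Step 3: trial step.** Find $s_k$ with $x_k+s_k\in X$, $\ \|s_k\|_{(k)}\le\nu_1\Delta_k$ and

$$\delta_k\stackrel{\rm def}{=}m_k(x_k)-m_k(x_k+s_k)\ge\mu_4\,[m_k(x_k)-m_k(x_k^C)]. \tag{2.10}$$

**Step 4: update.** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/\delta_k$. If $\rho_k>\eta_1$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. Choose $\Delta_{k+1}$ so that

$$\frac{\Delta_{k+1}}{\Delta_k}\in\begin{cases}[1,\gamma_3]&\text{if }\rho_k\ge\eta_2,\\ [\gamma_2,1]&\text{if }\eta_1<\rho_k<\eta_2,\\ [\gamma_1,\gamma_2]&\text{if }\rho_k\le\eta_1.\end{cases} \tag{2.11}$$

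As in [5], we study a sequence for which the algorithm never stops. Then $\alpha_k>0$, and (2.4), (2.6), (2.7) and (2.10) give $\delta_k>0$. Let $\mathcal S$ be the set of successful iterations. All iterates lie in $\mathcal L$, the values $f(x_k)$ decrease to a finite limit, and

$$\|s_k\|_2\le\sigma\nu_1\Delta_k,\qquad f(x_k)-f(x_{k+1})\ge\eta_1\delta_k\quad\text{for }k\in\mathcal S. \tag{2.12}$$

The curvature of the model along $s\ne0$ is

$$\omega_k(s)=\frac{2}{\|s\|_{(k)}^2}\,[m_k(x_k+s)-m_k(x_k)-\langle g_k,s\rangle].$$

Put $\omega_k^C=\omega_k(s_k^C)$ if (2.9) holds, and $\omega_k^C=0$ otherwise. Define

$$\beta_k=1+\max_{i\le k}\max\,[\omega_i^C,|\omega_i(s_i)|],\qquad p_k=\beta_k\Delta_k.$$

We will follow the scaled radius $p_k$. Because $\beta_k\ge1$ is nondecreasing, (2.11) gives

$$\Delta_k\le p_k,\qquad p_{k+1}\ge\gamma_1p_k,\qquad p_{k+1}\ge p_k\ \text{ if }\rho_k\ge\eta_2. \tag{2.13}$$

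## 3 Global convergence

### 3.1 Model decrease and model accuracy

We begin with the Cauchy decrease estimate, stated at an arbitrary scale $r$.

**Lemma 1** *There is a constant $c>0$ such that, if $\epsilon,r\in(0,1]$ and $\alpha_k(r)\ge\epsilon r$, then*

$$\delta_k\ge c\,\epsilon\min[r,\Delta_k,\epsilon/\beta_k]. \tag{3.1}$$

**Proof.** Let $\ell=-\langle g_k,s_k^C\rangle$. By (2.6) and (2.4), $\ell\ge\mu_3\epsilon\min[t_k,r]$. By (2.7) and (2.10), $\delta_k\ge\mu_1\mu_4\ell$. It is therefore enough to show that

$$\min[t_k,r]\ge c_0\min[r,\Delta_k,\epsilon/\beta_k],\qquad c_0=\min[\nu_3,\nu_4,2\mu_3(1-\mu_2)]\le1 .$$

This is clear if $t_k\ge r$. It is also clear if (2.8) holds, because $r\le1$. In the remaining case $t_k<r$ and (2.9) holds, so

$$(1-\mu_2)\mu_3\epsilon t_k\le(1-\mu_2)\ell\le m_k(x_k^C)-m_k(x_k)+\ell\le\tfrac12\beta_kt_k^2 .$$

Thus $t_k\ge c_0\epsilon/\beta_k$. □

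Taking $r=1$ and using $\epsilon\le1\le\beta_k$, we obtain

$$\alpha_k\ge\epsilon\quad\Longrightarrow\quad\delta_k\ge c\,\epsilon\min[p_k,\epsilon]/\beta_k. \tag{3.2}$$

The next lemma shows that an iteration with a small scaled radius succeeds whenever there is a steep feasible direction at the scale of that radius.

**Lemma 2** *Assume (AS.1)–(AS.3). Let $k\to\infty$ through a sequence of indices along which $p_k\to0$. Then, along this sequence,*

$$\delta_k=-\langle\nabla f(x_k),s_k\rangle+o(\Delta_k). \tag{3.3}$$

*If in addition $\liminf\alpha_k(\Delta_k)/\Delta_k>0$, then eventually $k\in\mathcal S$ and $p_{k+1}\ge p_k$. This additional condition holds in particular if $\liminf\alpha_k>0$.*

**Proof.** By (2.13), $\Delta_k\to0$. The definition of $\beta_k$ gives $|\delta_k+\langle g_k,s_k\rangle|\le\frac12\nu_1^2p_k\Delta_k$, and (2.2) gives $\langle e_k,s_k\rangle=O(\Delta_k^2)$. This proves (3.3). Since $\nabla f$ is uniformly continuous on a compact neighbourhood of $\mathcal L$, we also have

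$$f(x_k)-f(x_k+s_k)=-\langle\nabla f(x_k),s_k\rangle+o(\Delta_k)=\delta_k+o(\Delta_k).$$

Suppose that eventually $\alpha_k(\Delta_k)\ge\epsilon\Delta_k$, with $\epsilon\in(0,1]$. Lemma 1 with $r=\Delta_k$ gives $\delta_k\ge c\epsilon\Delta_k$ once $p_k\le\epsilon$. Hence $\rho_k\to1$, and the conclusion follows from (2.13). Finally, (2.4) gives $\alpha_k(\Delta_k)/\Delta_k\ge\alpha_k$ when $\Delta_k\le1$. □

### 3.2 The limit inferior

The first theorem uses Powell's condition on the growth of the curvature.

**AS.4** $\sum_{k}1/\beta_k=\infty$.

**Theorem 3** (Theorem 14 of [5]) *Assume (AS.1)–(AS.4). Then $\liminf_{k\to\infty}\alpha_k=0$.*

**Proof.** Suppose instead that $\alpha_k\ge\epsilon$ for all $k$, with $\epsilon\in(0,1]$. Then $p=\inf_kp_k$ is positive. Indeed, if $p=0$, there are infinitely many $k$ with $p_{k+1}<\min_{i\le k}p_i$. Along these indices $p_k\le p_{k+1}/\gamma_1\to0$ and $p_{k+1}<p_k$, contrary to Lemma 2.

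By (2.12) and (3.2), each successful iteration now reduces $f$ by at least a fixed multiple of $1/\beta_k$. Hence $\sum_{k\in\mathcal S}1/\beta_k<\infty$.

To bound the rest of the series, set

$$b=\frac{\gamma_1p}{3},\qquad \Phi_k=\frac{\log(\beta_k\Delta_k/b)}{\beta_k}>0 .$$

We have $\beta_{k+1}\Delta_{k+1}/b\ge\beta_k\Delta_{k+1}/b\ge3$, and $(\log u)/u$ is decreasing for $u\ge3$. Therefore

$$\Phi_{k+1}\le\frac{\log(\beta_k\Delta_{k+1}/b)}{\beta_k}=\Phi_k+\frac{\log(\Delta_{k+1}/\Delta_k)}{\beta_k}. \tag{3.4}$$

Summing (3.4) and using (2.11), we find

$$\log(1/\gamma_2)\sum_{k\notin\mathcal S}\frac1{\beta_k}\le\Phi_0+\log\gamma_3\sum_{k\in\mathcal S}\frac1{\beta_k}<\infty ,$$

which contradicts (AS.4). □

### 3.3 The limit along successful iterations

From now on, the following assumption takes the place of (AS.4).

**AS.5** $\lim_{k\to\infty}\beta_k[f(x_k)-f(x_{k+1})]=0$.

For $\epsilon\in(0,1]$, let

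$$\mathcal B(\epsilon)=\{k\in\mathcal S\mid\alpha_k\ge\epsilon\}.$$

For $k\in\mathcal B(\epsilon)$, let $j(k)$ be the largest index below $k$ that is not in $\mathcal B(\epsilon)$, if there is one. Thus $j(k)$ is the iteration just before the run of consecutive members of $\mathcal B(\epsilon)$ that contains $k$. Both remaining theorems rest on the next lemma.

**Lemma 4** *Assume (AS.1)–(AS.3) and (AS.5), and suppose that $\mathcal B(\epsilon)$ is infinite. Then its complement is also infinite. For all large $k\in\mathcal B(\epsilon)$, the index $j=j(k)$ exists and $\delta_k\ge c\epsilon\Delta_k$. As $k\to\infty$ in $\mathcal B(\epsilon)$,*

$$j\to\infty,\qquad p_k\to0,\qquad p_j\to0,\qquad\|x_k-x_j\|_2\to0. \tag{3.5}$$

**Proof.** For $k\in\mathcal B(\epsilon)$, (2.12) and (3.2) give

$$\beta_k[f(x_k)-f(x_{k+1})]\ge\eta_1c\epsilon\min[p_k,\epsilon].$$

By (AS.5), $p_k\to0$ along $\mathcal B(\epsilon)$. For large $k\in\mathcal B(\epsilon)$ we then have $\delta_k\ge c\epsilon\Delta_k$ by (3.2), and $p_{k+1}\ge p_k$ by Lemma 2. A positive sequence cannot be eventually nondecreasing and tend to zero, so $\mathcal B(\epsilon)$ omits infinitely many indices. Hence $j$ exists for large $k$, and $j\to\infty$.

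The indices $j+1,\dots,k$ all belong to $\mathcal B(\epsilon)$. Therefore $p_j\le p_{j+1}/\gamma_1\to0$. For large $k$, (2.12) also gives

$$\|x_k-x_j\|_2\le\sigma\nu_1\sum_{i=j}^{k-1}\Delta_i\le\sigma\nu_1\left[\Delta_j+\frac{f(x_{j+1})-f(x_k)}{\eta_1c\epsilon}\right],$$

and the right-hand side tends to zero. □

**Theorem 5** (Theorem 17 of [5]) *Assume (AS.1)–(AS.3) and (AS.5). If $\mathcal S$ is infinite, then $\alpha_k\to0$ as $k\to\infty$ in $\mathcal S$.*

**Proof.** Otherwise there is an $\epsilon\in(0,1]$ such that $\alpha_k\ge2\sigma^2\epsilon$ for infinitely many $k\in\mathcal S$. These indices belong to $\mathcal B(\epsilon)$. Let $k\to\infty$ through them, and write $j=j(k)$.

By (3.5) and (2.2), $x_k-x_j$, $e_k$ and $e_j$ all tend to zero. Hence $g_k$ is bounded and $g_j-g_k\to0$. If $y_k\in X$ attains the maximum defining $\alpha_k$, then

$$\|y_k-x_j\|_{(j)}\le\sigma^2+o(1),\qquad\langle g_j,x_j-y_k\rangle\ge2\sigma^2\epsilon-o(1).$$

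By (2.4), $\alpha_j\ge2\epsilon-o(1)$. Since $p_j\to0$, Lemma 2 shows that eventually $j\in\mathcal S$. Thus eventually $j\in\mathcal B(\epsilon)$, contrary to the definition of $j$. □

These theorems yield critical points. By (2.4), every $y\in X$ satisfies

$$\langle g_k,x_k-y\rangle\le\alpha_k\max[1,\|y-x_k\|_{(k)}].$$

So $x_*$ is critical whenever $x_k\to x_*$, $\alpha_k\to0$ and $e_k\to0$ along some subsequence. If $\mathcal S$ is finite, then $\Delta_k\to0$ and $e_k\to0$ automatically, and under (AS.4) the final iterate is critical by Theorem 3.

## 4 Identification of the active constraints

### 4.1 The assumptions

Let $X=\bigcap_{i=1}^qX_i$, where the sets $X_i=\{x\mid h_i(x)\ge0\}$ are convex. The active set at $x\in X$ is $A(x)=\{i\mid h_i(x)=0\}$. Let

$$X_k^C=\bigcap_{i\in A(x_k^C)}X_i ,$$

with $X_k^C=\mathbf R^n$ if $A(x_k^C)$ is empty. Define $\alpha_k^C(t)$ and $\alpha_k^C=\alpha_k^C(1)$ by (2.3), with $X_k^C$ in place of $X$. Let $L\subseteq\mathcal L$ be the compact set of limit points of $\{x_k\}$. The following assumptions are those of [5].

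**AS.6** For all large $k$, condition (2.6) of Step 2 holds in the stronger form $-\langle g_k,s_k^C\rangle\ge\mu_3\alpha_k^C(t_k)$.

**AS.7** For all large $k$, $A(x_k^C)\subseteq A(x_k+s_k)$.

**AS.8** Each $h_i$ is continuously differentiable.

**AS.9** For each $z\in L$, the vectors $\nabla h_i(z)$, $i\in A(z)$, are linearly independent.

**AS.10** For each $z\in L$, $-\nabla f(z)$ lies in the relative interior of the normal cone to $X$ at $z$.

**AS.11** $e_k\to0$.

Under (AS.8) and (AS.9), the normal cone at $z\in L$ is generated by the independent vectors $-\nabla h_i(z)$, $i\in A(z)$; this is the Karush–Kuhn–Tucker theorem. Its relative interior consists of their combinations with positive coefficients [11, Theorem 6.6]. So (AS.10) is the strict complementarity condition

$$\nabla f(z)=\sum_{i\in A(z)}\lambda_i\nabla h_i(z),\qquad\text{all }\lambda_i>0. \tag{4.1}$$

The proofs of Lemmas 1, 2 and 4 use only two properties of $\alpha_k(\cdot)$, namely (2.4) and (2.6). The first holds for $\alpha_k^C(\cdot)$ because $X_k^C$ is convex and contains $x_k$. The second holds for large $k$ by (AS.6). *Under (AS.6), these lemmas therefore also hold, for large $k$, with $\alpha_k^C$ in place of $\alpha_k$.*

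### 4.2 Finite identification

We first show that a Cauchy point cannot miss an active constraint when $\alpha_k^C$ is small.

**Lemma 6** *Assume (AS.1)–(AS.3) and (AS.8)–(AS.11). There is an $\epsilon_*\in(0,1]$ with the following property. If $x_k\to x_*$ along a subsequence on which $\alpha_k^C<\epsilon_*$, then $A(x_*)\subseteq A(x_k^C)$ for all large $k$ in that subsequence.*

**Proof.** Fix $z\in L$ and $i\in A(z)$. By (AS.9), we can choose $d$ with $\langle\nabla h_l(z),d\rangle=1$ for $l\in A(z)\setminus\{i\}$, and with $\langle\nabla h_i(z),d\rangle$ so negative that $\langle\nabla f(z),d\rangle<0$ by (4.1). For small $\tau>0$, the point $y_i=z+\tau d$ satisfies

$$y_i\in\bigcap_{l\ne i}X_l,\qquad\|y_i-z\|_2<1/\sigma,\qquad\langle\nabla f(z),z-y_i\rangle>0 .$$

By continuity, there are an open ball $U_z$ centred at $z$ and an $\epsilon_z\in(0,1]$ such that every $x\in U_z\cap\mathcal L$ satisfies $A(x)\subseteq A(z)$ and

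$$\|y_i-x\|_2\le1/\sigma,\qquad\langle\nabla f(x),x-y_i\rangle\ge2\epsilon_z\qquad\text{for all }i\in A(z).$$

Suppose that $x_k\in U_z$ and $\|e_k\|_2\le\epsilon_z$. If some $i\in A(z)$ is not in $A(x_k^C)$, then $y_i\in X_k^C$ and $\|y_i-x_k\|_{(k)}\le1$, so that $\alpha_k^C\ge\langle g_k,x_k-y_i\rangle\ge\epsilon_z$.

Cover $L$ by finitely many of the balls $U_z$, and let $\epsilon_*$ be the least of the corresponding $\epsilon_z$. The point $x_*$ lies in one of these balls. For large $k$ in the subsequence, $x_k$ lies in the same ball and $\|e_k\|_2\le\epsilon_z$. Hence $A(x_*)\subseteq A(z)\subseteq A(x_k^C)$. □

We now look again at the iteration before a run.

**Lemma 7** *Assume (AS.1)–(AS.3) and (AS.5)–(AS.11). Then $\alpha_k^C<\epsilon_*$ for all large $k\in\mathcal S$.*

**Proof.** Suppose that $\mathcal B=\{k\in\mathcal S\mid\alpha_k^C\ge\epsilon_*\}$ is infinite. By Lemma 4 for $\alpha_k^C$, its complement is infinite too. So there are infinitely many $k\in\mathcal B$ with $j=k-1\notin\mathcal B$. Pass to a subsequence of these along which $x_k\to z\in L$, and along which $j$ is either always successful or always unsuccessful. By (3.5), $x_j\to z$ and $p_j,p_k\to0$. Since eventually $\delta_k\ge c\epsilon_*\Delta_k$, (3.3) gives

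$$-\langle\nabla f(x_k),s_k\rangle\ge\tfrac12c\epsilon_*\Delta_k \tag{4.2}$$

for large $k$.

*Case 1: $j\in\mathcal S$.* Then $\alpha_j^C<\epsilon_*$. Lemma 6 and (AS.7) give $A(z)\subseteq A(x_j^C)\subseteq A(x_k)$ for large $k$. For $i\in A(z)$, the function $h_i$ thus vanishes at $x_k$. It is nonnegative on the feasible segment $[x_k,x_k+s_k]$, so $\langle\nabla h_i(x_k),s_k\rangle\ge0$. With the multipliers of (4.1) at $z$, continuity of the gradients yields

$$\langle\nabla f(x_k),s_k\rangle=\sum_{i\in A(z)}\lambda_i\langle\nabla h_i(x_k),s_k\rangle+o(\Delta_k)\ge-o(\Delta_k).$$

This contradicts (4.2).

*Case 2: $j\notin\mathcal S$.* Then $x_j=x_k$ and $\gamma_1\Delta_j\le\Delta_k\le\Delta_j$. The step $s_k$ was therefore already feasible at iteration $j$, and $\|s_k\|_{(j)}\le\sigma^2\nu_1\Delta_j$. By (4.2) and (2.2),

$$\alpha_j(\sigma^2\nu_1\Delta_j)\ge-\langle g_j,s_k\rangle\ge\tfrac12c\epsilon_*\gamma_1\Delta_j-O(\Delta_j^2).$$

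By (2.4), $\liminf\alpha_j(\Delta_j)/\Delta_j>0$. Lemma 2 then shows that eventually $j\in\mathcal S$, a contradiction. □

**Theorem 8** (Theorem 35 of [5]) *Assume (AS.1)–(AS.3) and (AS.5)–(AS.11). Then there is a set $A_*$ such that $A(x_*)=A_*$ for every $x_*\in L$, and $A(x_k)=A_*$ for all large $k$.*

**Proof.** If $\mathcal S$ is finite, the iterates are eventually constant and the result is immediate. Let $\mathcal S$ be infinite. Along any subsequence of $\mathcal S$ with $x_k\to x_*$, we eventually have

$$A(x_k)\subseteq A(x_*)\subseteq A(x_k^C)\subseteq A(x_{k+1}). \tag{4.3}$$

The first inclusion follows from continuity of the $h_i$, the second from Lemmas 6 and 7, and the third from (AS.7).

The inclusion $A(x_k)\subseteq A(x_{k+1})$ can fail only for $k\in\mathcal S$. If it failed infinitely often, a convergent subsequence of the corresponding iterates would contradict (4.3). The sets $A(x_k)$ are therefore eventually nondecreasing, and so eventually equal to some $A_*$.

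Unsuccessful iterations do not move the iterate, so every $x_*\in L$ is a limit along a subsequence of $\mathcal S$. Then (4.3) gives $A(x_*)=A_*$. □

## 5 Discussion

### 5.1 The divergence condition

Theorems 17 and 35 of [5] assume (AS.4), whereas Theorems 5 and 8 above do not. The following example shows that (AS.4) is not a consequence of the remaining assumptions.

Let $f(x)=\frac12x^2$ on $X=\mathbf R$, with no constraint functions, and take $x_0=\Delta_0=1$. Use the absolute value as norm, $\mu_1<\frac12<\mu_2$, $\nu_1=\nu_2=1$, $\gamma_2=\frac12$ and $\gamma_3=2$. Choose quadratic models with exact gradients, with curvature $2$ for even $k$ and $-k^2$ for odd $k$. Let $s_k=s_k^C$ minimize the model in the trust region, and let $t_k=|s_k|$.

Even iterations are successful and halve $x_k$, and we let them double the radius. Odd iterations are unsuccessful, and we let them halve it. Then $\beta_k$ grows like $k^2$ while $f(x_k)$ decreases geometrically. So (AS.5) holds and (AS.4) fails.

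### 5.2 Origin of the arguments

Several ingredients are adapted from earlier work.

- Inequality (2.4) and Lemma 1 are versions of Lemma 2 and Theorem 9 of [5]. Lemma 2 is a sequential form of the usual argument that small steps succeed.
- The summability obtained from (3.4) is Powell's result [9]. The inequality itself can be viewed as a weighted form of the logarithmic count of unsuccessful iterations in [3, Lemma 2.3.1]. Potentials involving the radius are also familiar from stochastic methods [4].
- Bounding the distance travelled by the decrease in $f$, as in Lemma 4, is a classical device usually attributed to Thomas [12]. It is used in Theorem 17 of [5].
- The idea of Lemma 6, dropping one active constraint, is that of Lemma 31 of [5].
- The two cases of Lemma 7 have counterparts in the proofs of Theorem 35 and Lemma 34 of [5]. The link between identification and the absence of steep feasible directions goes back to [1].

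What appears to be new is the potential $\Phi_k$ and the treatment of both later theorems through the iteration before a run. The same goes for the use of $\alpha_j(\Delta_j)/\Delta_j$ in Case 2, which replaces the comparison of two successive models in [5].

## 6 Conclusions

The three main theorems of [5] have been proved under hypotheses no stronger than the original ones. The first follows from a telescoping sum, and the other two from one lemma on runs of successful iterations. The procedure in [5] for computing a Generalized Cauchy Point, the result there on convergence to a single minimizer, and the variants of the algorithm discussed there are separate matters and have not been revisited.
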